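# The Delivery Radius

Claude

*Autonomous unpublished manuscript*

### Sharp limits of passive model validation in sparse social systems with overlapping latent types

**Abstract.** Passive data cover a small and biased part of the interactions on which a model is later judged. I determine how accurately such data can reveal its risk under a loss in $[0,1]$. Labels take finitely many values and arise from latent types through an unknown kernel of arbitrary rank. The types may be dependent and confounded with the sampling distribution, provided their conditional densities are bounded above and below. The sampling and target distributions must be spread out, in a sense that allows heavy tails and disjoint supports. Let $\kappa$ be the largest target mass split by a partition of the entities that splits a vanishing sampling mass. For most sample sizes proportional to the number of entities, the risk of every model is determined to within $\kappa/2+o(1)$. After a vanishing perturbation of the sampling distribution, no smaller error can be guaranteed for all such worlds, at any sample size. The threshold therefore depends neither on rank nor on $k$-cores. The result is asymptotic and information-theoretic, and no polynomial rate holds in general.

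## 1 Introduction

A test set is informative when it is drawn from the distribution that matters. Logs of social systems rarely are. A user sees few items, popular entities dominate the data, and the model is nevertheless expected to work everywhere.

Nickel (2024) formalized this problem by asking whether the risk of a model concentrates over the worlds consistent with the data. He concluded that, for worlds of rank $k$, validity is confined to the $k$-core of the sample graph, which is small under heavy tails. His argument uses unbounded losses and a limit of uniform distributions on growing balls. It also gives only a necessary condition. The following question remains.

> **Research Question 1.** For bounded losses and proper distributions over worlds, exactly how much can passive data reveal about the risk of a model?

The two standard routes to validity are unavailable. Reweighting needs positivity, meaning that the target pairs can be sampled. Completion needs a simple world and enough observations of each entity. I show that both requirements can be replaced by *overlap of latent types*: every kind of entity may occur anywhere in the system, although with different frequencies.

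> **Theorem 1 (Informal).** Assume finitely many labels, a loss in $[0,1]$, overlapping types, and spread sampling and target distributions. Let $\kappa$ be the largest target mass split by a partition that the sampling distribution almost never crosses. For most linear sample sizes, the risk of every model is determined to within $\kappa/2+o(1)$. This constant is optimal among guarantees that cover all overlap bounds and survive vanishing perturbations of the sampling distribution.

> **Corollary 2 (Informal).** Under the same assumptions on the world, let each user be exposed only to its neighbors in an expander of slowly growing degree, with uniformly integrable popularity weights. Then the risk over all pairs can be validated to any fixed accuracy, even when most entities are never observed.

Positivity is thus needed only on cuts. Sections 2 and 3 give the setting and the necessary condition. Section 4 develops the matching sufficient condition. Sections 5 and 6 discuss earlier work and implications. The supplement contains complete proofs.

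## 2 Passive data collection and latent types in social systems

Let $\mathcal V=\mathcal X_1\sqcup\mathcal X_2$ be a set of $n$ entities, called users and items. A *world* is a map $f:\mathcal X_1\times\mathcal X_2\to\mathcal Y$, where $\mathcal Y$ is a fixed finite set. The data $\mathcal D$ consist of $m$ pairs with their labels. The pairs are drawn i.i.d. from a sampling distribution $\mathsf S$, independently of $f$. Models are judged under a target distribution $\mathsf T$. Distributions depend on $n$, and limits are as $n\to\infty$.

**Definition 1 (Spread distribution).** $\mathsf S$ is *spread* if, for $(i,j)\sim\mathsf S$, the scaled marginals $n\mathsf S(i,\cdot)$ and $n\mathsf S(\cdot,j)$ are tight, and $n\mathsf S(i,j)\to0$ in probability.

So a vanishing fraction of the entities does not carry a constant fraction of the mass, and a sample of size $O(n)$ rarely repeats a pair. The uniform target is spread when both sides have size of order $n$.

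**Definition 2 (Admissible prior).** Let $B\ge1$. A distribution $\mathsf F$ over worlds is *$B$-admissible* if it is generated by a global variable $\omega$, types $\xi_v\in[0,1]$, and a measurable kernel $W=W^\omega$ such that:

1. Given $\omega$ and $\xi$, the labels are independent, with $\mathbb P(f(i,j)=y\mid\omega,\xi)=W_y(\xi_i,\xi_j)$.
2. Given $\omega$ and all other types, $\xi_v$ has a density with values in $[1/B,B]$.

The kernel may be deterministic and may change arbitrarily with $n$.

**Example 1 (Recommender systems).** By the theorem of Aldous (1981) and Hoover (1979), the restriction of any infinite separately exchangeable array is $1$-admissible. This includes ratings obtained by rounding inner products of i.i.d. embeddings of any dimension. For $B>1$, the law of the types can be chosen as a function of $\mathsf S$. Popular items can then tend to be better, and users can tend to see items they like.

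## 3 Test validity

For a hypothesis $h$ and a loss $\ell$ with values in $[0,1]$, the risk is
$$L_h=\sum_e\mathsf T(e)\,\ell(h(e),f(e)).$$

**Definition 3 (Test validity).** The data are *$(\epsilon,\delta)$-valid for $h$* under $\mathsf F$ if some number $\theta$ satisfies $\mathbb P(|\theta-L_h|\le\epsilon\mid\mathcal D)\ge1-\delta$.

This is the criterion of Nickel (2024), with the posterior as the distribution over possible worlds. He asks that it hold for at least one hypothesis. I ask that it hold for every hypothesis, which includes those trained on $\mathcal D$.

**Definition 4 (Deficiency).** For a partition $\mathcal P$ of $\mathcal V$, let $\partial\mathcal P$ be the set of pairs whose ends lie in different parts. The *deficiency* of $\mathsf S$ for $\mathsf T$ is
$$\kappa=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \max\{\mathsf T(\partial\mathcal P):\mathsf S(\partial\mathcal P)\le\eta\}.$$

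Positivity requires every set of vanishing $\mathsf S$-mass to have vanishing $\mathsf T$-mass. The condition $\kappa=0$ requires this only of the sets $\partial\mathcal P$.

Call $\mathsf S'$ a *perturbation* of $\mathsf S$ if $\|\mathsf S'-\mathsf S\|_{TV}\to0$. Perturbations preserve $\kappa$. They also preserve being spread, because $\mathsf S'\{\mathsf S'>2\mathsf S\}\le2\|\mathsf S'-\mathsf S\|_{TV}$, and likewise for the marginals.

**Proposition 1 (Necessary condition).** *Let $\mathsf S,\mathsf T$ be spread, $\epsilon<\kappa/2$ and $\delta<1/2$. There are an integer $k$, a perturbation $\mathsf S'$, and $k$-admissible priors on binary worlds of rank at most $k$ with the following property. Along a subsequence, for arbitrary sample sizes, the probability that data from $\mathsf S'$ are $(\epsilon,\delta)$-valid for $h\equiv0$ under the $0/1$ loss tends to zero.*

*Proof sketch.* A hidden bit shifts the types by a different amount in each part. Labels within parts do not change, while most labels between parts do. See Supplement B. ∎

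**Example 2 (A missing block).** Split the users into halves $A,A'$ and the items into halves $I,I'$, all of equal size. Let $\mathsf T$ be uniform on $A\times I$ and $\mathsf S$ uniform on its complement. A random path through $A,I',A',I$ shows that $\mathsf T(\partial\mathcal P)\le3\mathsf S(\partial\mathcal P)$, so $\kappa=0$.

Reweighting fails here. Let $f(i,j)$ be a product of independent signs attached to $i$ and $j$, with mean $0$ on $A'\cup I'$, mean $1/2$ on $A$, and mean $\pm1/2$ on $I$. Every observable label has mean zero. For $h\equiv1$, any test error with label-independent weights therefore has the same expectation in both cases. The $0/1$ risks, however, tend to $3/8$ and $5/8$.

Paths succeed, for any kernel. Suppose types are independent with one law per block. Let $K$ be the operator with kernel $W_y$ from the $L^2$ space of the law on $I'$ to that of the law on $A'$. Let $r_A,r_I$ be the densities of the other two laws relative to these. Then $b_k=\langle r_A,(KK^*)^kKr_I\rangle$ is the probability of seeing only the label $y$ on a path of length $2k+1$ from $A$ to $I$ through $A'\cup I'$. The target is $b_0$, and the paths with $k\ge1$ can be sampled. Since $\|K\|\le1$,
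$$\sum_{k=0}^N(-1)^k\binom Nk b_k=\langle r_A,(1-KK^*)^NKr_I\rangle=O(N^{-1/2}).$$
So the observable $b_k$ determine $b_0$, whether or not $K$ is invertible.

## 4 Test validity under passive data collection

In general there are no blocks, the types are dependent, and the hypothesis has seen the data. I first split the posterior into states in which the types are nearly independent. I then show that two such states agree along sampled paths, and transfer this agreement to the target. Fix spread $\mathsf S,\mathsf T$, constants $0<c_1<c_2$, and a sequence of $B$-admissible priors.

**Probes.** Orient a pair drawn from $\mathsf S$ by a fair coin. Its law is $\nu(u)P(u,v)$ for a reversible Markov kernel $P$ on $\mathcal V$. A *probe* $\gamma$ is a stationary $P$-walk of fixed length, one $\mathsf T$-pair, or two independent $\mathsf T$-pairs. Probes are independent of everything else.

**Sample.** Draw $t$ uniformly from $[c_1,c_2]$. Sample each pair $e$ independently $N_e\sim\mathrm{Poisson}(tn\mathsf S(e))$ times. The expected degree of $v$ is $d_v=2tn\nu(v)$.

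**Advice.** Approximate each $W_y$ by a step function with $q$ cells of equal measure and table of values $w_y$. Let $z_v\in[q]$ be the cell of $\xi_v$. Put each entity into a set $\Pi$ independently with a small random probability $\rho$. Supplement A fixes these choices. Write
$$\mathcal O=(\mathcal D,t,\rho,\Pi),\qquad Z=(w,(z_v)_{v\in\Pi}).$$
Let $\mu_v$ be the law of $z_v$ given $(\mathcal O,Z)$. For labels $y=(y_e)$ on the edges of a probe, define
$$p(\gamma,y)=\sum_{(s_v)}\ \prod_{v\in\gamma}\mu_v(s_v)\prod_{e=(i,j)\in\gamma}w_{y_e}(s_i,s_j),$$
with one index $s_v\in[q]$ for each position of the probe.

**Lemma 1 (Factorization).** *For every probe and labelling, $\mathbb E\,|\mathbb P(f_\gamma=y\mid\mathcal O,Z,\gamma)-p(\gamma,y)|\to0$.*

**Lemma 2 (Advice does not help along walks).** *If $\gamma$ is a stationary $P$-walk of fixed length, the mutual information $I(Z;f_\gamma\mid\mathcal O,\gamma)$ tends to zero.*

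Call $v$ a *relay* if it is unobserved and not in $\Pi$. Let $a_v$ indicate this, and let $\bar a_v=(1-\rho)e^{-d_v}$. Relays retain the overlap of the prior even when labels are noise-free. Define
$$\mathrm{disc}_k=\sup_{g_1,\dots,g_k\in[-1,1]^{\mathcal V}}\Big|\sum_v\nu(v)(a_v-\bar a_v)\prod_{r=1}^k(Pg_r)(v)\Big|.$$

**Lemma 3 (Relays are equidistributed).** *For every $k\ge1$, $\mathbb E\,\mathrm{disc}_k\to0$.*

*Proof sketch for Lemmas 1–3.* Revealing a few types removes most correlations. The advice has $o(n)$ bits, so it tells little about a typical further sample. Finally, a spread kernel averages out independent fluctuations. See Supplement C. ∎

The main step is deterministic. Fix a diagonal operator $J$ on $\ell^2$ with entries $\pm1$.

**Lemma 4 (Transfer from walks to the target).** *Let $a_v\in\{0,1\}$ and $\bar a_v\in(0,1]$ be such that $1/\bar a_v$ is tight under $\nu$ and $\mathrm{disc}_k\to0$ for all $k$. For each $y\in\mathcal Y$, suppressed in the notation, suppose we are given*

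- *a diagonal operator $\Lambda$ with entries $0\le\lambda_r\le\min(1,\sqrt{2/r})$;*
- *vectors $x_v$ with $\|x_v\|\le1$;*
- *self-adjoint operators $M_v$ with $a_v/B\preceq M_v\preceq a_vB$.*

*Assume that for every $y$ and $l\ge1$, a stationary $P$-walk satisfies*
$$\mathbb E\,\langle Jx_{v_0},\Lambda M_{v_1}\Lambda\cdots M_{v_{l-1}}\Lambda x_{v_l}\rangle^2\to0.\tag{1}$$
*Then for every $\eta>0$,*
$$\limsup_n\ \mathsf T\{(i,j):\max_y|\langle Jx_i,\Lambda x_j\rangle|\ge\eta\}\le\kappa.$$

*Proof sketch.* Attach to each entity the span of the vectors that reach it along walks. In the limit, self-adjointness forces all relay neighbors of a relay to have the same span. These spans define a partition that $\mathsf S$ does not cross, and the inner product vanishes within its parts. See Supplement D. ∎

**Theorem 1 (Test validity up to half the deficiency).** *Let $\mathsf S,\mathsf T$ be spread, with deficiency $\kappa$. Fix $B\ge1$, a finite $\mathcal Y$, $0<c_1<c_2$, $\epsilon>\kappa/2$ and $\delta\in(0,1)$. Let $m$ be uniform on the integers in $[c_1n,c_2n]$. Then, for any loss in $[0,1]$,*
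$$\inf_{\mathsf F\ B\text{-admissible}}\mathbb P\big(\mathcal D\text{ is }(\epsilon,\delta)\text{-valid for every }h\big)\longrightarrow1.$$
*In particular, this conclusion holds for all $\epsilon,\delta>0$, all $B$ and $\mathcal Y$, and all perturbations of $\mathsf S$ if and only if $\kappa=0$.*

*Proof sketch.* Draw two copies of the advice from the posterior. Lemmas 1 and 2 show that they assign nearly the same probabilities to walks. By Lemmas 3 and 4, they nearly agree on all but a fraction $\kappa$ of the target. The posterior risk thus essentially lies in an interval of length $\kappa$. Necessity is Proposition 1. See Supplement E. ∎

The number $\theta$ in Definition 3 may depend on the prior. This dependence can be removed.

**Corollary 1 (Prior-free validation).** *In the setting of Theorem 1, let $\mathcal A$ be any map from data sets to hypotheses. There is an estimator $\theta(\mathcal D)$, depending on $\mathsf S,\mathsf T,\mathcal A,\ell$ and the constants but not on $\mathsf F$, such that*
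$$\sup_{\mathsf F\ B\text{-admissible}}\mathbb P\big(|\theta(\mathcal D)-L_{\mathcal A(\mathcal D)}|>\epsilon\big)\to0.$$

**Corollary 2 (Heavy tails and narrow exposure).** *Let $\Gamma$ be a $d$-regular bipartite graph on $\mathcal V$ with $d\to\infty$. Suppose its biadjacency matrix has second singular value at most $(1-g)d$, for a fixed $g>0$. Let $\mathsf S$ be proportional to weights $r(e)\ge1$ on $\Gamma$ that are uniformly integrable over a uniform edge, and let $\mathsf T$ be uniform on all pairs. Then both are spread and $\kappa=0$.*

With high probability, the resulting guarantees apply to $r(i,j)=r_ir_j$ with i.i.d. power-law weights $r_v\ge1$ of any tail index $\alpha>1$. At most $2c_2n$ entities are observed, and $c_2$ can be arbitrarily small.

**Corollary 3 (Ternary relations).** *Consider triples $(i,r,j)$ with $r$ in a fixed finite set of predicates. Let each predicate have its own kernel, with types as in Definition 2. Suppose predicate $r$ has fixed probabilities $s_r>0$ under $\mathsf S$ and $t_r>0$ under $\mathsf T$. Suppose the two conditional distributions of $(i,j)$ given $r$ are spread, with deficiency $\kappa_r$. Then the convergence in Theorem 1 holds for $\epsilon>\frac12\sum_rt_r\kappa_r$.*

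Convergence can be slow when the target is far from the data.

**Proposition 2 (No polynomial rate).** *For every odd $l\ge3$ and every $c_2>0$, there are spread $\mathsf S,\mathsf T$ with $\kappa=0$, $2$-admissible priors, and $c>0$ with the following property. For $m\le c_2n$, every estimator of the $0/1$ risk of $h\equiv1$ errs by at least $cn^{-1/l}$ with probability at least $1/4-o(1)$.*

Supplement F proves these four statements.

## 5 Related work

The validity criterion is due to Nickel (2024). Theorem 1 does not contradict his impossibility results, since it concerns bounded losses and proper priors. It shows that the $k$-core obstruction to validating population risk disappears under Definitions 1 and 2.

Risk identification under selection usually assumes positivity, as in Ulichney and Coston (2026). Without structure, the unsampled target mass remains undetermined (Manski, 1990). Fitas (2026) computes the corresponding gap for finitely many linear audits. In Theorem 1, the unsampled mass is replaced by $\kappa$, which can vanish even when the supports are disjoint.

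The closest results using connectivity restrict the interaction. Connectivity identifies additive models (Abowd, Creecy and Kramarz, 2002). Chen, Xi and Yu (2024) give path estimators and cut lower bounds for additive and rank-one matrices, and Proposition 1 uses the same kind of symmetry across a cut. Crippa (2026) adds one interaction parameter and finds that richer models with fixed types need richer networks. Bonhomme, Lamadon and Manresa (2019) identify finite mixtures of types under rank conditions, and proxy methods use completeness (Miao, Geng and Tchetgen Tchetgen, 2018). For worst-case bounded low-rank matrices, Chatterjee (2020) shows that stable completion requires the limiting sampling pattern to be nonzero almost everywhere. Theorem 1 asks only for risks, and needs no rank, completeness or pairwise positivity condition.

Several tools are borrowed. The second half of the proof of Lemma 1 is the pinning argument (Montanari, 2008; Coja-Oghlan et al., 2018), and Lemma 2 starts from the same averaging of an entropy derivative. The step functions come from weak regularity (Frieze and Kannan, 1999). Lemma 3 is in the spirit of the mean-field condition of Basak and Mukherjee (2017). The polynomial in Example 2 is that of the Landweber (1951) iteration. To my knowledge, Lemma 4 and the threshold $\kappa/2$ are new.

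## 6 Discussion

With overlapping types, knowing how well a model performs can be much easier than knowing the world. Most entities may remain unobserved while the risk of every model is determined.

This changes the goal of data curation. For population risk in this setting, what matters asymptotically is that sampling crosses every division that the target crosses. More data from an unchanged, divided system cannot help (Proposition 1). Long indirect connections suffice in the limit but can be expensive (Proposition 2). Finding sharp rates and efficient estimators is the natural next step.

---

# Supplement

## A Notation and preliminaries

Define $\nu_T,P_T$ from $\mathsf T$ as $\nu,P$ were defined from $\mathsf S$. If $\nu(u)=0$, let $P(u,\cdot)$ be uniform on the other side. Being spread has three consequences.

**(A1)** There is $\eta_n\to0$ such that a stationary step of $P$ or $P_T$, or a draw from $\nu_T$, selects an atom larger than $\eta_n$ with probability at most $\eta_n$. Indeed, $P(u,v)=n\mathsf S(uv)/(2n\nu(u))$ and $\nu\{n\nu<b\}\le b$. The same holds for $\mathsf T$, and $n\nu_T$ is tight.

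**(A2)** $n\nu(v)$ is tight under both $\nu$ and $\nu_T$. The set $\{n\nu>K\}$ has at most $n/K$ elements, so its $\nu_T$-mass is at most $K^{-1/2}+\nu_T\{n\nu_T>K^{1/2}\}$.

**(A3)** With probability tending to one, the vertices of a probe are distinct and its edges are unsampled. The first claim follows from (A1). For the second, the sampled pairs of mass at most $b/n$ have expected total mass at most $c_2b$, and the pairs of larger mass have total mass $o(1)$.

**Poissonization.** Given its size, the Poisson sample is i.i.d. from $\mathsf S$. For large $n$, its size equals any given $m\in[c_1n,c_2n]$ with probability
$$\frac{\mathbb P(\mathrm{Gamma}(m+1)\in[c_1n,c_2n])}{(c_2-c_1)n}\ge\frac1{3(c_2-c_1)n}.$$
It therefore suffices to prove Theorem 1 for the Poisson sample. Uniformity in $\mathsf F$ follows because the sequence of priors is arbitrary.

**The advice.** Let $q=\lfloor\min(\log n,1/\eta_n)\rfloor$, and let $\rho$ be uniform on $[0,\sqrt{\eta_n}]$. Write $\|\Delta\|_\square=\sup_{A,A'}|\int_{A\times A'}\Delta|$.

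Weak regularity states that a kernel $[0,1]^2\to[0,1]$ is within $\eta$ in this norm of a step function whose number of steps depends only on $\eta$. Take a common refinement over labels, recut it into $q$ cells of equal measure, and round the values to multiples of $1/q$. This gives step functions $\bar W_y$, with tables $w_y$ in $[0,1]$, such that $\|W_y-\bar W_y\|_\square\to0$ uniformly in $\omega$. The cells can be taken to be finite unions of rational intervals, so the choice can be made measurably in $\omega$. We have
$$H(Z\mid\Pi)\le|\mathcal Y|q^2\log(q+1)+n\sqrt{\eta_n}\log q=o(n).\tag{2}$$
The posterior of $f$ given $\mathcal O$ is its posterior given $\mathcal D$.

**Density bounds.** Let $\pi_v$ be the density of $\xi_v$ given $\mathcal F_v=\sigma(\mathcal O,\omega,\xi_{-v})$. When $v\notin\Pi$, the advice is determined by $\mathcal F_v$. Let $Q_v$ be the probability of the labels observed at $v$, given the sampled pairs, $\omega$ and $\xi_{-v}$. Bayes' rule gives $\pi_v\le K_v:=B/Q_v$.

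Summing over the possible labels shows that $K_v$ has expectation at most $B|\mathcal Y|^{\deg v}$ given the sampled pairs. Moreover, $q\max_s\mu_v(s)\le\mathbb E[K_v\mid\mathcal O,Z]$ for $v\notin\Pi$. With (A2), this gives
$$K_v\text{ and }q\max_s\mu_v(s)\text{ are tight at every vertex of a probe.}\tag{3}$$
At a relay, $\pi_v$ is the conditional density under the prior. Hence
$$1/B\le q\mu_v(s)\le B\quad\text{for all }s\text{ when }a_v=1.\tag{4}$$

## B Proof of Proposition 1 (Necessary condition)

Along a subsequence, choose partitions with $\mathsf S(\partial\mathcal P)\to0$ and $\mathsf T(\partial\mathcal P)\to\kappa$. On it, let $\mathsf S'$ be $\mathsf S$ conditioned to avoid $\partial\mathcal P$. Elsewhere put $\mathsf S'=\mathsf S$.

Choose $k$ with $(1-1/k)^3\kappa>2\epsilon$. Coloring the parts at random shows that some $b:\mathcal V\to\mathbb Z_k$, constant on parts, has $\mathsf T\{b_i\ne b_j\}\ge(1-1/k)\mathsf T(\partial\mathcal P)$.

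Let the $\zeta_v$ be independent, set to $0$ with probability $1-1/k$ and otherwise uniform on $\mathbb Z_k$. Let $\omega$ be an independent fair bit, and put
$$\xi_v=\zeta_v+\omega b_v,\qquad f(i,j)=\mathbf 1\{\xi_i=\xi_j\}.$$
Encoding $\mathbb Z_k$ by $k$ equal intervals makes this prior $k$-admissible, and $f$ has rank at most $k$. Labels within parts depend only on $\zeta$, so $\omega$ is independent of $(\zeta,\mathcal D)$.

Let $L^0(\zeta),L^1(\zeta)$ be the risks of $h\equiv0$ for the two values of $\omega$. The difference $\zeta_i-\zeta_j$ is a mixture of the constant $0$, with weight $(1-1/k)^2$, and the uniform law. Therefore
$$\mathbb E[L^0-L^1]=(1-1/k)^2\,\mathsf T\{b_i\ne b_j\}.$$
The variance tends to zero, because two independent $\mathsf T$-pairs rarely meet. So the event $E=\{L^0-L^1>2\epsilon\}$ has probability tending to one. Every $\theta$ satisfies
$$\mathbb P(|\theta-L_h|\le\epsilon\mid\mathcal D)\le\tfrac12+\mathbb P(E^c\mid\mathcal D).$$
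Since $\delta<1/2$, Markov's inequality completes the proof. ∎

## C Proofs of Lemmas 1–3

### C.1 Lemma 1 (Factorization)

Up to an event of vanishing probability, the probe has distinct vertices outside $\Pi$ and unsampled edges. The probability of its labels is then the conditional expectation of $\prod_eW_{y_e}(\xi_i,\xi_j)$.

*Replacing $W$ by $\bar W$.* Replace one factor at a time. Consider the step from $u$ to $v$. Let $\Delta$ be the corresponding difference $W_y-\bar W_y$, with its arguments ordered as $(u,v)$, and put $\Delta_v=\Delta(\cdot,\xi_v)$.

The only other factor that can involve $\xi_u$ belongs to the preceding edge. Call it $g(\xi_u)$, with $g=1$ if there is none. Conditioning on $\mathcal F_u$ bounds the expected error by $\mathbb E|\langle\pi_ug,\Delta_v\rangle|$, whose integrand is at most one.

The function $\pi_ug$ does not depend on the choice of $v$, and $\|\pi_ug\|_2^2\le K_u$. Bounding an operator norm by a Hilbert–Schmidt norm gives
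$$\sum_vP(u,v)\langle\pi_ug,\Delta_v\rangle^2\le K_u\Big(\sum_{v,v'}P(u,v)P(u,v')\langle\Delta_v,\Delta_{v'}\rangle^2\Big)^{1/2}.$$
For target probes, read $P_T$ for $P$. By (A1), the terms with $v=v'$ contribute at most $2\eta_n$ in expectation. For $v\ne v'$, the pair $(\xi_v,\xi_{v'})$ has density at most $B^2$ given $\omega$. Hence
$$\mathbb E[\langle\Delta_v,\Delta_{v'}\rangle^2\mid\omega]\le B^2\!\int\!\Delta(x,s)\Delta(x,s')\Delta(x',s)\Delta(x',s')\le4B^2\|\Delta\|_\square,$$
where the last step fixes $x',s'$ and integrates over $x,s$. Since $K_u$ is tight, the error tends to zero.

*Factorizing the cells.* Fix a set $A$ of entities, and consider $H(z_A\mid\mathcal D,t,w,\Pi,z_\Pi)$ as a function of $\rho$. Its derivative is
$$-\sum_uI(z_A;z_u\mid\mathcal D,t,w,\Pi,z_{\Pi\setminus u}).$$
Replacing $z_{\Pi\setminus u}$ by $z_\Pi$ multiplies each term by $1-\rho$. Averaging over $\rho$ therefore gives
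$$\sum_uI(z_A;z_u\mid\mathcal O,Z)\le|A|\log q/\sqrt{\eta_n}.$$
Let $A$ be the set of earlier vertices of the probe. By (A1), the expected conditional information between $z_A$ and the cell of the next vertex is at most $(|A|\sqrt{\eta_n}+\eta_n)\log q\to0$. By the chain rule and Pinsker's inequality, the joint law of the cells approaches $\bigotimes_v\mu_v$ in expected total variation. The tables $w$ are part of $Z$, so the lemma follows. ∎

### C.2 Lemma 2 (Advice does not help along walks)

For a fixed multiset $G$ of pairs, put $F(G)=H(Z\mid f_G,\Pi)$ and
$$\iota(G,e)=F(G)-F(G+e)\in[0,\log|\mathcal Y|].$$
Now let $G$ be the Poisson sample, and let $e\sim\mathsf S$ be independent of it. Then $\frac d{dt}\mathbb E[F(G)\mid t]=-n\,\mathbb E[\iota(G,e)\mid t]$. By (2),
$$\mathbb E\,\iota(G,e)\le\frac{H(Z\mid\Pi)}{(c_2-c_1)n}\to0.$$

Let the walk have vertices $v_0,\dots,v_l$ and edges $e_1,\dots,e_l$. Put $G_k=G+e_1+\dots+e_{k-1}$. The information in the lemma equals $\sum_k\mathbb E\,\iota(G_k,e_k)$.

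Fix $k$ and $K\ge1$. Let $E$ be the event that $v_0,\dots,v_k$ are distinct and that each of $v_1,\dots,v_{k-1}$ has $d_v\ge1/K$ and degree at most $K$ in $G_k$, counted with multiplicity. By (A1), (A2) and $\nu\{n\nu<b\}\le b$, we have $\limsup_n\mathbb P(E^c)\to0$ as $K\to\infty$.

By reversibility, the probability of $(v_0,\dots,v_k)$ is
$$\nu(v_{k-1})P(v_{k-1},v_k)\prod_{r=1}^{k-1}\frac{tn\mathsf S(e_r)}{d_{v_r}}.$$
Apply the Poisson identity $\lambda\,\mathbb E\phi(N+1)=\mathbb E[N\phi(N)]$ to the distinct edges $e_1,\dots,e_{k-1}$. This gives
$$\mathbb E[\iota(G_k,e_k);E]=\mathbb E\Big[\iota(G,e_k)\sum_{v_0,\dots,v_{k-2}}\prod_{r=1}^{k-1}\frac{N_{e_r}}{d_{v_r}}\Big].$$
The sum runs over paths satisfying the conditions of $E$, with degrees now taken in $G$. Tracing them backwards from $v_{k-1}$ bounds the sum by $K^{2k}$. Let $n\to\infty$ and then $K\to\infty$. ∎

### C.3 Lemma 3 (Relays are equidistributed)

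Given $(t,\rho)$, the $a_v$ on one side of the graph are independent with means $\bar a_v$. Symmetrization on each side gives $\mathbb E\,\mathrm{disc}_k\le4R_k$, where
$$R_k=\mathbb E\sup_{g_1,\dots,g_k}\Big|\sum_v\nu(v)\varepsilon_v\prod_{r=1}^k(Pg_r)(v)\Big|$$
and the $\varepsilon_v$ are independent signs. By reversibility and (A1),
$$R_1=\sum_u\nu(u)\,\mathbb E\Big|\sum_vP(u,v)\varepsilon_v\Big|\le\sqrt{2\eta_n}.$$
The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that composing a class with a $1$-Lipschitz map that fixes zero at most doubles such an average. Write $xy=\frac14(x+y)^2-\frac14(x-y)^2$ and apply it to $s\mapsto s^2/4$ on $[-2,2]$. Then $R_k\le4(R_{k-1}+R_1)$, and induction completes the proof. ∎

## D Proof of Lemma 4 (Transfer)

**Step 1: a compact limit.** For a walk from $u$, put $b_l=\Lambda M_{v_1}\cdots M_{v_{l-1}}\Lambda x_{v_l}$, so that $\|b_l\|\le B^{l-1}$. With $\beta=1/(2B^2)$, define
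$$C_u=\sum_{l\ge1}\beta^{l-1}\,\mathbb E[b_lb_l^\top\mid v_0=u],\qquad C_u^+=\sum_vP(u,v)a_vC_v.$$
Then $\|C_u\|\le2$ and
$$C_u=\sum_vP(u,v)\,\Lambda(x_vx_v^\top+\beta M_vC_vM_v)\Lambda.\tag{5}$$
By (1) and dominated convergence, $\sum_u\nu(u)\langle Jx_u,C_uJx_u\rangle\to0$.

Both $C_u$ and $C_u^+$ have the form $\Lambda G\Lambda$ with $0\preceq G\preceq2$. Since $\lambda_r\le\sqrt{2/r}$, they lie in a fixed norm-compact set of compact operators. Define the *profile*
$$\tau_v=\big(\text{side of }v,\ a_v,\ \bar a_v,\ (x_v,M_v,C_v,C_v^+)_{y\in\mathcal Y}\big).$$
Use the weak topology for $x$, the weak operator topology for $M$, and the norm topology for $C$ and $C^+$. Profiles then lie in a compact metrizable space.

Take a subsequence attaining the limsup in the lemma. Pass to a further subsequence along which each $\Lambda$ converges in norm and two laws converge weakly:

- the profiles of a stationary $P$-step, with symmetric limit $\mathbb P_S$;
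- the profiles of a $\mathsf T$-pair, with limit $\mathbb P_T$.

Write $(\tau,\tau')$ for a limiting pair, and mark the components of $\tau'$ by primes.

Compact operators turn weak convergence into norm convergence. So the matrix entries in (5), and the quantities $\langle Jx,CJx\rangle$ and $\langle Jx,\Lambda x'\rangle$, are continuous in $\Lambda$ and the profiles. Testing against continuous functions of $\tau$ gives, $\mathbb P_S$-almost surely,
$$C=\mathbb E_S[\Lambda(x'x'^\top+\beta M'C'M')\Lambda\mid\tau],\qquad C^+=\mathbb E_S[a'C'\mid\tau],\qquad\langle Jx,CJx\rangle=0.\tag{6}$$

**Step 2: inclusions.** Let $U,U^+$ be the closed ranges of $C,C^+$. The projections onto them are Borel functions of $\tau$.

If $A$ is a bounded random positive semidefinite operator, then almost surely
$$\operatorname{ran}A\subseteq\overline{\operatorname{ran}}\ \mathbb E[A\mid\tau].$$
To see this, let $Q$ project onto the kernel of $\mathbb E[A\mid\tau]$. The diagonal entries of $QAQ$ are nonnegative with mean zero, so $AQ=0$. Applied to (6), this gives
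$$\Lambda x'\in U,\qquad\Lambda M'U'\subseteq U,\qquad U'\subseteq U^+\ \text{ if }a'=1.\tag{7}$$
By symmetry, the same holds with $\tau$ and $\tau'$ exchanged. Also by (6), $U\subseteq\overline{\operatorname{ran}}\,\Lambda$ and $Jx\perp U$.

**Step 3: equality between relays.** Suppose $a=a'=1$. I claim that
$$U=\overline{\Lambda M'U'}.\tag{8}$$
The inner product $\langle\cdot,M\cdot\rangle$ is equivalent to the original one. Let $b\in U$ be orthogonal to $\Lambda M'U'$ in this inner product. By (7), $\Lambda Mb\in U'$. Therefore
$$0=\langle Mb,\Lambda M'\Lambda Mb\rangle\ge B^{-1}\|\Lambda Mb\|^2.$$
Thus $Mb\in\ker\Lambda$. Since $b\in\overline{\operatorname{ran}}\,\Lambda$, we get $\langle b,Mb\rangle=0$, and so $b=0$. Together with (7), this proves (8).

By symmetry, $U'=\overline{\Lambda MU}$ on $\{a=a'=1\}$, and the right side depends only on $\tau$. So on $\{a=1\}$ the range of $a'C'$ lies in $\overline{\Lambda MU}$. By (6), so does $U^+$. With the last inclusion in (7) and symmetry, we obtain
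$$U'=U^+\quad\text{and}\quad U=(U^+)'\tag{9}$$
almost surely on $\{a=a'=1\}$.

**Step 4: removing the relay condition.** Let $\chi=(\text{side},(C,C^+)_y)$. Before the limit, the side indicator and every matrix entry in $\chi_v$ have the form $(Pg)(v)$ with $|g|\le2$.

Let $\phi,\psi$ be polynomials in finitely many of these coordinates, viewed as functions on $\mathcal V$. Use $\mathrm{disc}_k\to0$ twice, with reversibility in between:
$$\langle a\phi,P(a\psi)\rangle_\nu=\langle\bar a\phi,P(a\psi)\rangle_\nu+o(1)=\langle\bar a\phi,P(\bar a\psi)\rangle_\nu+o(1).$$
By Stone–Weierstrass, the measures $aa'\,d\mathbb P_S$ and $\bar a\bar a'\,d\mathbb P_S$ have the same image under $(\chi,\chi')$. The failure of (9) is an event determined by $(\chi,\chi')$, and it is null for the first measure. Tightness gives $\bar a\bar a'>0$ almost surely. Hence (9) holds $\mathbb P_S$-almost surely.

**Step 5: an invariant.** Call a profile *good* if $\Lambda x\in U^+$ and $Jx\perp U$ for every $y$. By Step 2 and (9), $\mathbb P_S$-almost every profile is good. Define
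$$\Phi=(U,U^+)_y\ \text{ for good users},\qquad\Phi=(U^+,U)_y\ \text{ for good items}.$$
Give the remaining users one new value, and the remaining items another. Then $\Phi(\tau)=\Phi(\tau')$ holds $\mathbb P_S$-almost surely.

If any user profile $\tau$ and item profile $\tau'$ have the same value of $\Phi$, both are good, and $\Lambda x'\in(U^+)'=U\perp Jx$. Thus
$$\Phi(\tau)=\Phi(\tau')\ \Longrightarrow\ \langle Jx,\Lambda x'\rangle=0\text{ for every }y.\tag{10}$$

**Step 6: the deficiency.** Take a finite Borel partition of the values of $\Phi$, and pull it back to profiles. It splits a pair with $\mathbb P_S$-probability zero. Let $b$ be the corresponding $\mathbb P_T$-probability.

Fix $\alpha>0$. By regularity of Borel measures, there is a partition whose topological boundaries are null for all marginals of $\mathbb P_S$ and $\mathbb P_T$, and which differs from the first on mass at most $\alpha$ under each marginal. Pulling it back by $v\mapsto\tau_v$ gives partitions $\mathcal P$ of $\mathcal V$ with
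$$\lim\mathsf S(\partial\mathcal P)\le2\alpha,\qquad\lim\mathsf T(\partial\mathcal P)\ge b-2\alpha.$$
Letting $\alpha\downarrow0$ in Definition 4 gives $b\le\kappa$. Refining through partitions that separate the values of $\Phi$ then gives $\mathbb P_T(\Phi(\tau)\ne\Phi(\tau'))\le\kappa$. The lemma follows from (10) and the portmanteau theorem. ∎

## E Proof of Theorem 1

Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal O$. In this section, primes denote objects built from $Z'$. By Lemmas 1 and 2 and Pinsker's inequality, every walk satisfies
$$\mathbb E|p(\gamma,y)-p'(\gamma,y)|\to0.\tag{11}$$

**Encoding the two states.** Fix a label $y$ and take a singular value decomposition
$$w_y(s,s')=\sum_{r=1}^q\lambda_r\phi_r(s)\psi_r(s'),$$
with bases orthonormal for the uniform law on $[q]$ and decreasing $\lambda_r$. Since $\sum_r\lambda_r^2\le1$, we have $\lambda_r\le r^{-1/2}$. For a user $v$, put
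$$x_v=(\mu_v(\phi_r))_r,\qquad M_v=a_v\,(\mu_v(\phi_r\phi_{r'}))_{r,r'}.$$
For an item, use $\psi$. If the interior vertices of a walk are relays and all its labels are $y$, then
$$p(\gamma,y)=\langle x_{v_0},\Lambda M_{v_1}\cdots M_{v_{l-1}}\Lambda x_{v_l}\rangle.$$
By (4), $a_v/B\preceq M_v\preceq a_vB$. By (3), $\|x_v\|^2=q\sum_s\mu_v(s)^2$ is tight at probe vertices.

Extend these objects to $\ell^2$, padding $x_v$ and $\Lambda$ with zeros and $M_v$ with $a_v$ times the identity. Put the objects for $Z$ in the odd coordinates and those for $Z'$ in the even ones. Let $J$ be $+1$ on the former and $-1$ on the latter. Finally, divide each $x_v$ by $\max(1,\|x_v\|)$.

The inner product in (1) is now at most $|p-p'|\le1$ in absolute value. Also $\bar a_v\ge\frac12e^{-2c_2n\nu(v)}$ for large $n$, so $1/\bar a_v$ is tight under $\nu$. By (11) and Lemma 3, every subsequence has a further subsequence along which all hypotheses of Lemma 4 hold almost surely.

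Apply Lemma 4, and undo the normalization using (3). For every $\eta>0$,
$$\mathbb E\big(\mathsf T\{e:\max_y|p(e,y)-p'(e,y)|\ge\eta\}-\kappa\big)_+\to0.$$
By Lemma 1, it follows that $\mathbb E(\Psi-\kappa)_+\to0$, where
$$\Psi=\sum_e\mathsf T(e)\,\big\|\mathrm{Law}(f(e)\mid\mathcal O,Z)-\mathrm{Law}(f(e)\mid\mathcal O,Z)'\big\|_{TV}.$$

**Concentration of the risk.** For two independent $\mathsf T$-pairs, consider the total variation distance between the joint law of their labels given $(\mathcal O,Z)$ and the product of its marginals. Let $\Omega$ be its average over the two pairs. Lemma 1 gives $\mathbb E\,\Omega\to0$.

Put $g_h=\mathbb E[L_h\mid\mathcal O,Z]$. Since the loss lies in $[0,1]$, every $h$ satisfies
$$|g_h-g_h'|\le\Psi,\qquad\operatorname{Var}(L_h\mid\mathcal O,Z)\le\Omega.$$
Let $\eta=(\epsilon-\kappa/2)/2$. With probability tending to one,
$$\mathbb P(\Psi>\kappa+\eta\mid\mathcal O)<(\delta/3)^2\quad\text{and}\quad\mathbb E[\Omega\mid\mathcal O]\le\eta^2\delta/3.$$
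This event does not involve $h$.

On this event, fix any $h$. Let $b_-$ and $b_+$ be conditional quantiles of $g_h$ at levels $\delta/3$ and $1-\delta/3$. The event $\{g_h\le b_-,\ g_h'\ge b_+\}$ has conditional probability at least $(\delta/3)^2$. Hence $b_+-b_-\le\kappa+\eta$.

Let $\theta=(b_-+b_+)/2$. Then $|g_h-\theta|\le(\kappa+\eta)/2$ with conditional probability at least $1-2\delta/3$. By Chebyshev's inequality, $|L_h-g_h|\le\eta$ with conditional probability at least $1-\delta/3$. Therefore
$$\mathbb P(|\theta-L_h|\le\epsilon\mid\mathcal O)\ge1-\delta.$$
The posteriors given $\mathcal O$ and $\mathcal D$ coincide, which proves the convergence. The equivalence follows from Proposition 1, since perturbations preserve $\kappa$ and being spread. ∎

## F Proofs of the corollaries and Proposition 2

**Corollary 1.** Choose $\epsilon'\in(\kappa/2,\epsilon)$ and put
$$R(\theta,\mathsf F)=\mathbb E\big(|\theta(\mathcal D)-L_{\mathcal A(\mathcal D)}|-\epsilon'\big)_+.$$
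Theorem 1, with $\delta$ arbitrary, gives $\sup_{\mathsf F}\min_\theta R\to0$.

For each $n$ there are finitely many data sets, so the estimators with values in $[0,1]$ form a compact convex set. Admissible priors form a convex set, because a mixture index can be included in $\omega$. The function $R$ is continuous, convex in $\theta$ and linear in $\mathsf F$. Under these conditions, Sion's (1958) theorem gives $\min_\theta\sup_{\mathsf F}R=\sup_{\mathsf F}\min_\theta R$. Markov's inequality completes the proof. ∎

**Corollary 2.** We have $n\mathsf S(e)\le2r(e)/d$. The scaled marginal at $v$ is at most twice the average of $r$ over the edges at $v$. Under a uniform edge, $r$ and these averages have means bounded by a constant $\bar r$, so they are tight. Uniform integrability transfers tightness to $\mathsf S$, which is therefore spread.

For a partition, let $G(v)$ be the unit vector indexed by the part of $v$. The singular value bound gives
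$$\mathbb E_\Gamma\|G(i)-G(j)\|^2\ge g\,\mathbb E_{\mathsf T}\|G(i)-G(j)\|^2.$$
Thus $\mathsf S(\partial\mathcal P)\ge(g/\bar r)\,\mathsf T(\partial\mathcal P)$, and $\kappa=0$.

For i.i.d. weights with finite mean, fix $\eta>0$ and choose $K_s$ with $\mathbb E[r_ir_j;r_ir_j>K_s]\le\eta4^{-s}$. With probability at least $1-\eta$, the corresponding edge averages are at most $2^{-s}$ for all $s\ge1$. Every sequence of weights obeying these bounds is uniformly integrable. This proves the remark on power laws. ∎

**Corollary 3.** Approximate the kernels of all predicates on one partition, and include all their tables in $Z$. Define relays and $\bar a_v$ using the whole sample. The argument for (A2) shows that total degrees are tight under every predicate's marginals.

Now take probes within one predicate $r$. Lemmas 1 and 3 are unchanged. In Lemma 2, the entropy derivative is a sum over predicates of terms of one sign. Its proof therefore applies with $t$ replaced by $s_rt$ and degrees counted within predicate $r$.

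Supplement E then gives $\mathbb E(\Psi_r-\kappa_r)_+\to0$ and $\mathbb E\,\Omega_r\to0$. Its final argument applies with $\Psi=\sum_rt_r\Psi_r$ and, by convexity of the variance, $\Omega=\sum_rt_r\Omega_r$. ∎

**Proposition 2.** Take $n$ divisible by $l+1$ and equal blocks $V_0,\dots,V_l$, alternately users and items. Let $\mathsf S$ be uniform on pairs in consecutive blocks, and $\mathsf T$ uniform on $V_0\times V_l$. A random path through the blocks gives $\mathsf T(\partial\mathcal P)\le l\,\mathsf S(\partial\mathcal P)$, so $\kappa=0$.

Let $\omega$ be a fair sign. Given $\omega$, let the types be independent signs with mean $1/2$ on $V_0$, mean $\omega/2$ on $V_l$, and mean zero elsewhere. Declare each pair open independently with probability $\sigma=(2n)^{-1/l}/(4c_2)$. An open pair has label $\xi_i\xi_j$, and any other pair has an independent fair sign.

Every expected degree is at most $4c_2$. So the expected number of sampled open paths of length $l$ is at most $n(4c_2\sigma)^l=1/2$. If there is none, no sampled open component meets both $V_0$ and $V_l$. Flipping all types in the components that meet $V_l$ then exchanges the two values of $\omega$ and preserves the data. Hence the two laws of the data are within total variation $1/2$.

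The risk of $h\equiv1$ is $1/2-\omega\sigma/8+O_{\mathbb P}(n^{-1/2})$, and $\sigma\gg n^{-1/2}$. An estimator with error below $\sigma/16$ would therefore identify $\omega$, except with probability $o(1)$. Every test for $\omega$ fails with probability at least $1/4$. ∎

## G Limitations

Overlap of types is a substantive assumption about the world. Confounding enters through the law of the types, so direct selection on realized labels and adaptive feedback are not covered. Labels are finite and losses are bounded. The guarantees concern population risks, and predictions for individual entities can remain uncertain.

Theorem 1 averages over a linear range of sample sizes and makes no claim about a single prescribed size. Its converse allows a vanishing perturbation of $\mathsf S$ and an overlap bound that depends on $\epsilon$. It exhibits one hypothesis that cannot be validated, and does not show this for all hypotheses. The estimator in Corollary 1 needs to know $\mathsf S$ and the learning algorithm, and is not shown to be efficient. Ternary relations are treated only for a fixed number of predicates, with separate types for subjects and objects.
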